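# The Probability of False Novelty in MDL-Guided Sampling: Matching Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakagawa and Yamanishi generate novel graph communities by screening latent samples with a description-length test. They bound its probability of false novelty by a sum of terms $C_Ne^{-N\epsilon_1}$, where $N$ is a pooled sample size, $\epsilon_1$ is the threshold and $\log C_N$ is the parametric complexity. For their von Mises–Fisher and Gaussian latent model in dimension $d$, we determine this probability up to a universal constant factor. The result holds for every $d\ge2$, all parameter values, all sample sizes of at least five, and every $\epsilon_1\le d$. Larger thresholds cost a factor $e^{O(\epsilon_1/d)}$. For fixed $d$ and $\epsilon_1>0$ and comparable sample sizes, the true order is $N^{-1}e^{-N\epsilon_1}$, which is smaller than the earlier expression by a factor $N^{d/2+2}$. The probability vanishes even at $\epsilon_1=0$. The main tool is a two-sided estimate for the density of a random flight, with constants independent of dimension, length and position.

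## 1 Introduction

### 1.1 Motivation

A novelty generator should rarely present a sample from a known pattern as something new. Nakagawa and Yamanishi [1] make this requirement quantitative with the Minimum Description Length (MDL) principle. They embed a graph in a latent space and fit a mixture with $k$ components. A candidate sample counts as novel if, for every component, coding the two separately is sufficiently cheaper than coding them together.

Their main guarantee [1, Theorem 5.1] concerns the event $\mathcal E_1$ that a candidate from an existing component passes this test:

$$
\mathrm{Prob}[\mathcal E_1]\le\sum_{i=1}^k C_{n_i+n'}\,e^{-(n_i+n')\epsilon_1}. \tag{1}
$$

Here $n_i$ and $n'$ are the sizes of the $i$th component and of the candidate. The bound has no accompanying lower bound for the latent model, and it is informative only when $\epsilon_1$ exceeds the complexity per observation. It also needs a finite complexity, which the unrestricted latent model does not have.

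This paper has two aims. The first is to replace (1), for the latent model of [1], by matching upper and lower bounds. The second is to make the constants independent of the latent dimension, since high dimension is left open in [1].

### 1.2 Significance and Novelty

A) *Matching bounds.* Theorem 5.1 compares the false novelty probability with an explicit tail function $G$ that contains no unknown parameter. The comparison is multiplicative, so it covers exponentially small probabilities. No relation between dimension and sample size is assumed.

B) *Exact rates.* For comparable sample sizes, the prefactor $N^{d/2+1}$ that [1] assigns to (1) becomes $N^{-1}$, and this order is exact. A positive threshold is not needed for consistency.

C) *Small candidates.* If the smaller sample has size $m$, the true exponent is $(1-1/m)N\epsilon_1$. Consequently (1) can fail when the finite penalty implemented in [1] is substituted for the complexity. Our theorem holds for every penalty that does not depend on the data values.

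D) *A density estimate for random flights.* Proposition 4.1 determines the shape of the density of a mean of $n\ge5$ uniform unit vectors, up to universal factors, on the whole ball.

### 1.3 Related Work

The Kraft-inequality argument behind (1) comes from MDL change detection [2]. The novelty score is a shifted log-likelihood ratio, so Wilks' theorem [3] gives its limit law for fixed dimension and parameter. Large-deviation asymptotics for likelihood ratios in fixed-dimensional exponential families were developed by Woodroofe [4], Kallenberg [5], and Chan and Lai [6]. The chi-squared form of our tail, for a fixed model and comparable sample sizes, agrees with that theory. What we add is a finite-sample statement that is uniform in dimension, concentration and imbalance.

Grünwald, Hao and Balsubramani [7] give tail bounds for a simple null with a minimax-regret factor. Chardon, Pathak and Zhivotovskiy [8] determine worst-case likelihood-ratio quantiles in logistic regression up to universal factors. In our result the universal factor multiplies the probability itself.

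Proposition 4.1 is a renormalized saddlepoint estimate in the tradition of Daniels [9]. General high-dimensional bounds have error of order $d^4/n$ [10] or $d^2/n$ [11]. Katsevich [11] also shows that the error is nearly constant on a central region. Our estimate is specific to the sphere, but it is global and allows $d$ to be arbitrarily larger than $n$. Exact formulas for short flights appear in [12]. Our comparison function $I_0$ is suggested by the exactly solvable flights with Dirichlet step lengths [13].

Conditioning on the pooled resultant, and approximating concentrated directions by Gaussians, are classical ideas in directional statistics [14]. The gamma-function moments of Gaussian likelihood ratios are classical too [15]. Our use of infinite divisibility for such gamma ratios follows the method of Karp and Prilepkina [16].

## 2 Overall Flow of the Analysis

The proof has four steps.

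1) *Splitting step*: The score has independent radial and angular parts. The radial part has a known law.

2) *Conditioning step*: Conditioning on the pooled angular mean removes the unknown parameter. Proposition 4.1 describes the resulting law.

3) *Comparison step*: We compare the volumes of sublevel sets of the angular score with those of a Gaussian score in dimension $d-1$.

4) *Smoothing step*: The radial part contains an exponential summand. It turns the comparison of volumes into a comparison of tails.

Throughout, $p=d-1\ge1$. The letters $c,C$ without subscripts denote positive universal constants whose values may change. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal unless stated otherwise. Symbols introduced in an appendix are local to it.

## 3 Latent Mixture Modeling

As in [1], a latent point is $z=(r,\phi)\in\mathbb R\times\mathbb S^{d-1}$. Within a component, $r$ and $\phi$ are independent. The radius $r$ is Gaussian with unknown mean and variance. The angle $\phi$ has the von Mises–Fisher (vMF) density

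$$
e^{\lambda\mu\cdot\phi}/M(\lambda),\qquad |\mu|=1,\quad\lambda\ge0,
$$

with respect to the uniform probability measure. We write $f_\theta$ for the density of $z$. The mean of $\phi$ is $A(\lambda)\mu$, where $A=M'/M$.

For $|x|<1$ define

$$
I(x)=\sup_{\lambda\ge0}\{\lambda|x|-\log M(\lambda)\},\qquad I_0(x)=-\frac p2\log(1-|x|^2).
$$

The maximized log-likelihood of $n$ angles with mean $x$ is $nI(x)$.

The components $\boldsymbol z_1,\dots,\boldsymbol z_k$ are independent samples, and $\boldsymbol z_i$ consists of $n_i$ i.i.d. points from $f_{\theta_i}$.

## 4 MDL-Guided Sampling

### 4.1 Preliminary 1: Code-length and Random Flights

For a sample $\boldsymbol z$ of size $n$ we use the code-length

$$
\mathcal L(\boldsymbol z)=-\log\sup_\theta f_\theta(\boldsymbol z)+c_n,
$$

where $(c_n)$ is any real sequence. The normalized maximum likelihood (NML) code takes $c_n=\log C_n$, with $C_n=\int\sup_\theta f_\theta(\boldsymbol z)\,d\boldsymbol z$. The penalty implemented in [1, Appendix A] is

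$$
c_n^*=\Big(\frac d2+1\Big)\log\frac n{2\pi}+b_d,\qquad
b_d=\log\frac{\pi^{(d+1)/2}(d+1)\Gamma(\frac{d-1}2)}{\sqrt d\,(d-1)^{(d-1)/2}\,\Gamma(\frac d2)^2}. \tag{2}
$$

**Proposition 4.1.** *The following hold on the open unit ball, for every $d\ge2$.*

*(i) $e^{-C/p}\nabla^2I_0\preceq\nabla^2I\preceq e^{C/p}\nabla^2I_0$ and $|\nabla(I-I_0)|\le C$.*

*(ii) For $n\ge5$, the mean of $n$ independent uniform unit vectors has a continuous density $g_n$. There is a number $a_{n,d}>0$ such that*

$$
g_n(x)\asymp a_{n,d}\,(1-|x|^2)^{-(d+1)/2}\,e^{-nI(x)}.
$$

Appendix A contains the proof.

By (ii), the vMF normalizer $\int g_ne^{nI}$ is infinite. The finite value in [1, Proposition 4.1] results from using $A(\lambda)/\lambda$ as the Fisher information in each direction of $\mu$, where the correct value is $\lambda A(\lambda)$. The penalty (2) still defines a test, but the Kraft inequality cannot be used to analyze it.

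### 4.2 Preliminary 2: The Reference Tail

Let $n,m\ge5$, $N=n+m$, $\alpha=n/N$ and $\beta=m/N$. For an integer $q\ge1$ put

$$
W_q=\frac q2\Big(n\log\frac\alpha{U_1}+m\log\frac\beta{U_2}\Big),\qquad
(U_1,U_2,U_3)\sim\mathrm{Dirichlet}\Big(\frac{q(n-1)}2,\frac{q(m-1)}2,\frac q2\Big).
$$

By the analysis-of-variance decomposition, this is the null law of the two-sample log-likelihood ratio for isotropic Gaussians in $\mathbb R^q$ with unknown mean and variance. With independent summands, define

$$
G_{n,m}(t)=\mathrm{Prob}[W_p+W_1>t],\qquad Q(t)=\mathrm{Prob}[\chi^2_{d+2}>2t].
$$

**Proposition 4.2.** *For $n\ge m\ge5$ and $t\ge0$,*

$$
\max\{Q(t),\,e^{-(1-1/m)t}\}\le G_{n,m}(t)\le Q\Big(\big(1-\tfrac1n-\tfrac1m\big)t\Big).
$$

Appendix B contains the proof.

### 4.3 Conditions for MDL-Guided Sampling

Let $\boldsymbol z'$ be a candidate of size $n'$, let $N_i=n_i+n'$, and write $\oplus$ for concatenation.

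**Novelty condition** [1]: for every $i$,

$$
\mathcal L(\boldsymbol z_i\oplus\boldsymbol z')-\mathcal L(\boldsymbol z_i)-\mathcal L(\boldsymbol z')>N_i\epsilon_1.
$$

Define

$$
\Lambda(\boldsymbol z,\boldsymbol z')=\log\frac{\sup_\theta f_\theta(\boldsymbol z)\,\sup_\theta f_\theta(\boldsymbol z')}{\sup_\theta f_\theta(\boldsymbol z\oplus\boldsymbol z')},\qquad
t_i=\max\{0,\;N_i\epsilon_1+c_{n_i}+c_{n'}-c_{N_i}\}.
$$

Since $\Lambda>0$ almost surely, the condition is almost surely equivalent to $\Lambda(\boldsymbol z_i,\boldsymbol z')>t_i$ for all $i$.

The sampler of [1] also imposes a reliability condition. With the convention stated there, $\boldsymbol z'$ receives a single new label. The terms $\mathcal L(\boldsymbol z_i)$ and $\mathcal L(\boldsymbol z')$ then cancel from the reliability score, which depends only on the labels. We therefore concentrate on novelty.

## 5 Theoretical Analysis

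Suppose that $\boldsymbol z'$ is an independent i.i.d. sample from $f_{\theta_j}$ for some $j$, and let $\mathcal E_1$ be the event that it satisfies the novelty condition. Let $P_j^*$ be the supremum of $\mathrm{Prob}[\mathcal E_1]$ over the parameters of the other components, with $\theta_j$ fixed. For $k=1$ this is the probability itself. All sample sizes are at least five.

**Theorem 5.1** (Probability of False Novelty). *There is a universal constant $C$ with the following property. For all $d\ge2$, $n,m\ge5$, $\theta$ and $t\ge0$, two independent samples of sizes $n$ and $m$ from $f_\theta$ satisfy*

$$
C^{-1}e^{-4t/(pN)}\,G_{n,m}(t)\le\mathrm{Prob}[\Lambda>t]\le C\,e^{4t/(pN)}\,G_{n,m}(t). \tag{3}
$$

*Moreover, for every penalty and threshold, $P_j^*=\mathrm{Prob}[\Lambda(\boldsymbol z_j,\boldsymbol z')>t_j]$. Thus $P_j^*$ obeys both bounds in (3), and whichever component produced the candidate,*

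$$
\mathrm{Prob}[\mathcal E_1]\le C\max_j\,e^{4t_j/(pN_j)}\,G_{n_j,n'}(t_j).
$$

*Proof sketch.* Given the pooled angular mean, the angular log-likelihood ratio $L$ is governed by a law comparable to a multiple of $e^{-L}d\nu$, for an explicit measure $\nu$. Replacing $I$ by $I_0$ changes the volumes $\nu(L\le t)$ in a controlled way. A change of variables along level curves compares them with the volumes belonging to $W_p$. The radial part has the law of $W_1$, which contains a standard exponential summand $E$. The density of $L+E$ at $t$ is comparable to a multiple of $e^{-t}\nu(L\le t)$, and integration gives (3). Appendix C contains the complete argument. $\square$

**Corollary 5.2** (Rates). *Use the penalty (2), and write $N=N_j$ and $m=\min(n_j,n')$.*

*(a) If $\epsilon_1\le d$, then $P_j^*\asymp G_{n_j,n'}(t_j)$ with universal constants.*

*In the remaining statements $d$ and $\epsilon_1$ are fixed. Constants may depend on them, and in (b) on the ratio bounds, but never on $\theta_j$.*

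*(b) If $\epsilon_1>0$ and $n_j/n'$ is bounded away from $0$ and $\infty$, then $P_j^*=\Theta(N^{-1}e^{-N\epsilon_1})$ as $N\to\infty$.*

*(c) If $\epsilon_1=0$, then $P_j^*=\Theta\big((\log m)^{d/2}m^{-d/2-1}\big)$ as $m\to\infty$.*

*(d) If $\epsilon_1>0$, then $\log P_j^*=-(1-1/m)N\epsilon_1+O(\log N)$, uniformly in $m\ge5$.*

*Proof.* Here $t_j$ is the positive part of

$$
N\epsilon_1+\Big(\frac d2+1\Big)\log\frac{n_jn'}{2\pi N}+b_d,
$$

where $m/2\le n_jn'/N\le m$ and $b_d\le Cd$. Hence $t_j/(pN)\le\max(\epsilon_1,0)/p+C$, which proves (a). This ratio is also bounded in (b)–(d).

For fixed $d$ we have $Q(t)=\Theta(t^{d/2}e^{-t})$ as $t\to\infty$. In (b) and (c), $t_j/m$ is bounded, so Proposition 4.2 gives $P_j^*=\Theta(t_j^{d/2}e^{-t_j})$. Substituting $t_j$ proves both claims. In (d), $t_j/\max(n_j,n')$ is bounded, so Proposition 4.2 gives $\log P_j^*=-(1-1/m)t_j+O(\log N)$. $\square$

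With $\log C_N$ evaluated by (2), the corresponding term of (1) has order $N^{d/2+1}e^{-N\epsilon_1}$. Part (b) improves it by $N^{d/2+2}$, and part (c) gives convergence where that term diverges. Part (d) shows that the term is smaller than the true probability when $m=o(N/\log N)$, already for $k=1$.

Some use of the model is necessary for these improvements. To see this, take an alphabet of size $K$ and the class consisting of the uniform law and the uniform laws on all $n$-element subsets. Its NML distribution at length $n$ is uniform, and $C_{2n}\ge C_n=(K/n)^n$. Draw two samples of size $n$ from the uniform law. As $K\to\infty$, all symbols are distinct with probability tending to one, and the NML novelty score then equals $\log C_{2n}$. So over arbitrary classes, $C_N$ in (1) cannot be replaced by $o(C_N)$.

## 6 Conclusion

For the latent model of [1], the worst-case probability of false novelty is an explicit Dirichlet tail up to universal factors, in every dimension and for every threshold $\epsilon_1\le d$. This gives the exact polynomial prefactor, consistency at threshold zero, and the correct exponent for small candidates.

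The universal constant is not computed, because two cases of Proposition 4.1 use compactness. We do not claim that the factor $e^{4t/(pN)}$ is optimal for $t\gg pN$. As in the theorem of [1], the components are treated as i.i.d. samples. The effects of learning the embedding and the labels remain to be studied.

## Appendix A: Proof of Proposition 4.1

### A.1 Bessel estimates

Write $\phi=(w,\phi')$. Under the uniform law, $w$ has density proportional to $(1-w^2)^{p/2-1}$, and $\mathbb Ee^{\vartheta\cdot\phi}=M(\sqrt{\vartheta\cdot\vartheta})$ for $\vartheta\in\mathbb C^d$. We use the classical facts [17]

$$
M''+\frac p\zeta M'=M,\qquad M(\zeta)=\prod_{l\ge1}\Big(1+\frac{\zeta^2}{j_l^2}\Big),\qquad j_1\ge\max\Big(2,\frac d2-1\Big)\ge\frac d3.
$$

Here $j_1<j_2<\cdots$ are the positive zeros of the Bessel function of the first kind of order $d/2-1$. We also use the bounds of Amos [18]:

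$$
\frac1{p/2+\sqrt{\lambda^2+(p/2+1)^2}}\le\frac{A(\lambda)}\lambda\le\frac1{p/2+\sqrt{\lambda^2+p^2/4}}.
$$

For $\operatorname{Re}\omega>-j_1^2$ put $F(\omega)=\log M(\sqrt\omega)$ and $B(\omega)=2F'(\omega)=\sum_l2/(j_l^2+\omega)$. Then $A(\lambda)=\lambda B(\lambda^2)$, and the differential equation becomes

$$
\omega B^2+pB+(B+2\omega B')=1. \tag{4}
$$

Write $K=\lambda+d$, $R=A(\lambda)$, $V=A'(\lambda)>0$ and $B_\lambda=B(\lambda^2)$. By (4), $V=1-\lambda^2B_\lambda^2-pB_\lambda$. Inserting the lower Amos bound shows that $V$ is at most $d$ times the square of that bound. Consequently

$$
\frac1K\le B_\lambda\le\frac4K,\qquad V\lesssim\frac p{K^2},\qquad \frac pK\le1-R^2=pB_\lambda+V\lesssim\frac pK. \tag{5}
$$

The characteristic function of the vMF law with $\mu=e_1$, at $(\xi,\xi')$ with $|\xi'|=k$, is

$$
\chi(\xi,k)=M\big(\sqrt{(\lambda+i\xi)^2-k^2}\big)/M(\lambda).
$$

**Lemma A.1.** *For all real $\xi$ and $k$,*

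$$
|\chi(\xi,k)|\le\Big[1+\frac1{80}\Big(\frac{\xi^2}{K^2}+\frac{k^2}{pK}\Big)\Big]^{-p/4}.
$$

*Proof.* By symmetry assume $\xi\ge0$, and write the square root as $a+ib$ with $a,b\ge0$. Then

$$
a^2-b^2=\lambda^2-\xi^2-k^2,\qquad ab=\lambda\xi,\qquad \lambda^2k^2=(\lambda^2-a^2)(\lambda^2+b^2).
$$

The triangle inequality gives $|a^2+b^2-\lambda^2-\xi^2|\le k^2$, so $a\le\lambda$ and $\xi\le b$.

Set $X=(\lambda^2-a^2)/(pK)$ and $Y=b^2/K^2$. If $\lambda\ge d$, the third identity gives $k^2/(pK)\le X(1+4Y)$. If $\lambda\le d$, the first gives $k^2/(pK)\le X+4Y$. In both cases the bracket in the lemma is at most $(1+2X)(1+Y/16)$. By (5),

$$
M(a)/M(\lambda)\le e^{-pX/2}\le(1+2X)^{-p/4}.
$$

It remains to prove $|M(a+ib)|\le M(a)(1+Y/16)^{-p/4}$.

Put $y=1-w^2$ and let $\ell\ge0$. Integrate the derivative of $w\,y^{p/2}e^{aw-\ell y}$ over $[-1,1]$. Under the density proportional to $y^{p/2-1}e^{aw-\ell y}$, this gives

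$$
p=\mathbb E[y(d+aw+2\ell w^2)]\le(K+2\ell)\,\mathbb Ey.
$$

Integration in $\ell$ yields $\mathbb E_ae^{-\ell y}\le(1+2\ell/K)^{-p/2}$, where $\mathbb E_a$ refers to the vMF law of concentration $a$.

With $w=\tanh x$, the function $M(\zeta)$ is a constant multiple of $\int_{\mathbb R}e^{\zeta\tanh x}\cosh^{-p}x\,dx$. Shift the contour to $\mathbb R+i\eta$, where $T=\tan\eta=\min(\sqrt Y,1)/4$. We have $|\cosh(x+i\eta)|\ge\cos\eta\cosh x$ and

$$
\tanh(x+i\eta)=\frac{w+iy\sin\eta\cos\eta}{1-y\sin^2\eta}.
$$

Hence $\operatorname{Re}[(a+ib)\tanh(x+i\eta)]\le aw-\ell y$, with $\ell=(bT-aT^2)/(1+T^2)\ge0$. Therefore

$$
\frac{|M(a+ib)|}{M(a)}\le\Big[\frac{1+2\ell/K}{1+T^2}\Big]^{-p/2}
\le\Big[\frac{1+2T\sqrt Y-T^2}{(1+T^2)^2}\Big]^{-p/2}
\le(1+T\sqrt Y)^{-p/2}.
$$

The last step uses $T\le1/4$ and $T\le\sqrt Y/4$. Finally, $(1+T\sqrt Y)^2\ge1+Y/16$. $\square$

Since $|\chi(\xi,0)|=1-V\xi^2/2+o(\xi^2)$, Lemma A.1 and (5) imply $V\asymp p/K^2$. Now define

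$$
\omega(u,v)=(\lambda+Ku)^2-\frac{p^2v}{1-R^2},\qquad
\Phi(u,v)=\frac{F(\omega(u,v))-F(\lambda^2)-RKu}p.
$$

**Lemma A.2.** *On a complex bidisc about $0$ of universal radius, $\operatorname{Re}\omega+j_1^2\ge K^2/20$, and $\Phi$ and its derivatives up to order three are $O(1)$. At the origin, $\Phi=\Phi_u=0$, $\Phi_{uu}\asymp1$ and $-\Phi_v\asymp1$. Also $|V'(\lambda)|\lesssim p/K^3$.*

*Proof.* For $|u|,|v|\le1/80$, (5) gives $|\omega-\lambda^2|\le K^2/20$. Since $\lambda^2+j_1^2\ge K^2/10$, the first claim follows and $\Phi$ is analytic there.

Put $x=\lambda+K\operatorname{Re}u$. The inequality $|\mathbb Ee^{\vartheta\cdot\phi}|\le M(|\operatorname{Re}\vartheta|)$ gives $\operatorname{Re}F(\omega)\le F(x^2+pK)$. Every point $s$ between $x$ and $\lambda$ has $|s|+d\ge K/2$. Concavity of $F$, followed by Taylor's formula for $\log M$ and (5), gives

$$
F(x^2+pK)\le F(x^2)+Cp\le F(\lambda^2)+R(x-\lambda)+Cp.
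$$

Thus $\operatorname{Re}\Phi\le C$. The Borel–Carathéodory inequality, on complex lines through $0$, bounds $|\Phi|$ on the bidisc of half the radius. Cauchy's estimates bound the derivatives on a smaller one. The other claims follow from the values at the origin:

$$
\Phi_{uu}=\frac{K^2V}p,\qquad \Phi_{uuu}=\frac{K^3V'}p,\qquad -2\Phi_v=\frac{pB_\lambda}{1-R^2}.\qquad\square
$$

### A.2 Proof of part (i)

At $|x|=R$, the radial derivatives of $I$ and $I_0$ are $\lambda$ and $pR/(1-R^2)$. By (5) their difference is

$$
\lambda-\frac{pR}{1-R^2}=\frac{\lambda V}{1-R^2}=O(1). \tag{6}
$$

The tangential Hessian eigenvalues are $1/B_\lambda$ and $p/(1-R^2)$. Their ratio is $1+V/(pB_\lambda)=e^{O(1/p)}$.

The radial eigenvalues are $1/V$ and $p(1+R^2)/(1-R^2)^2$. Differentiating $pR=\lambda(1-R^2-V)$ in $\lambda$, and using (6) and Lemma A.2, gives

$$
\frac{1-R^2}V=p+1+2\lambda R+\frac{\lambda V'}V=p\,\frac{1+R^2}{1-R^2}+O(1).
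$$

Their ratio is therefore $1+O(1/p)$. Both eigenvalues are $\asymp K^2/p$, so the ratio is $e^{O(1/p)}$. $\square$

### A.3 Proof of part (ii)

For $n\ge5$ we have $np/2>d$. Hence $\chi^n$ is integrable on $\mathbb R^d$ by Lemma A.1, and $g_n$ is continuous. At $x=Re_1$, the quantity $g_n(x)e^{nI(x)}$ is the density of the sample mean under the vMF law with mean $x$. Fourier inversion, with $\xi=Ku$ and $k^2=p^2v/(1-R^2)$, gives

$$
g_n(x)e^{nI(x)}=\mathrm{const}_{n,d}\,K(1-R^2)^{-p/2}J(\lambda),\qquad
J(\lambda)=\int_0^\infty\!\!\int_{\mathbb R}\chi^ne^{-inRKu}\,du\;v^{p/2-1}dv.
$$

Here $|\chi|\le(1+c(u^2+v))^{-p/4}$. As $K\asymp p/(1-R^2)$, part (ii) says that $J(\lambda)$ is within universal factors of a positive number independent of $\lambda$. We treat three cases, separated by universal constants $n_0$ and $d_0$.

**Case 1: $n\ge n_0$.** We choose a small $\delta$, then a large $D$, then $n_0$. By Lemma A.2, choose $\delta$ so that $\Phi_{uu}\asymp1$ and $-\Phi_v\asymp1$ for real $|u|,|v|\le\delta$. We also require that, for increments in $u$ of modulus at most $\delta$, the cubic Taylor remainder is at most half the quadratic term.

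Call $\{|u|\le\delta,\ 0\le v\le D/n\}$ the central region. There, $\chi^ne^{-inRKu}=e^{np\Phi(iu,v)}$. For each such $v$ the equation $\Phi_u(u_v,v)=0$ has a unique small real root $u_v=O(v)$. Put $\Psi(v)=\Phi(u_v,v)$, so that $\Psi(0)=0$ and $\Psi(v)=O(v)$.

Move the segment $[-i\delta,i\delta]$ to $u_v+[-i\delta,i\delta]$. On the two connecting segments $\operatorname{Re}\Phi\le\Psi(v)-c\delta^2$, once $n_0$ is large. Taylor's formula on the new segment gives

$$
\int_{-\delta}^\delta e^{np\Phi(iu,v)}du=e^{np\Psi(v)}\Big[\sqrt{\frac{2\pi}{np\,\Phi_{uu}(u_v,v)}}+O\Big(\frac1{np}\Big)\Big]\asymp\frac{e^{np\Psi(v)}}{\sqrt{np}}. \tag{7}
$$

The integral is real by conjugate symmetry. Restricting to $v\le1/n$ shows that the central region contributes at least $C^{-p}(np)^{-1/2}n^{-p/2}$, with $C$ independent of $D$.

Outside the central region, $u^2+v\ge D/n$ if $n_0\ge D/\delta^2$. Split the bound on $|\chi|^n$ into two equal factors and integrate one of them. The outer contribution has modulus at most

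$$
\Big(1+\frac{cD}n\Big)^{-np/8}c^{-d/2}\sqrt\pi\;\frac{\Gamma(p/2)\,\Gamma(np/8-d/2)}{\Gamma(np/8)}
\le e^{-cDp/16}\,C^p(np)^{-1/2}n^{-p/2}.
$$

Fix $D$ so large that this is at most half the central contribution.

It remains to remove $\lambda$ from $\Psi$. Put $\omega=\omega(u_v,v)$ and

$$
b(v)=-2\Psi'(v)=\frac{pB(\omega)}{1-R^2}\asymp1.
$$

The saddle equation is $(\lambda+Ku_v)B(\omega)=R$, so $\omega B^2=R^2-(1-R^2)vb^2$. The series for $B$ gives $|B'|\le B/(\omega+j_1^2)$, and hence $|B+2\omega B'|\lesssim B$. Substitution in (4) yields

$$
b-vb^2=1+O(1/p).
$$

The function $b_0(v)=2/(1+\sqrt{1-4v})$ solves $b_0-vb_0^2=1$. Thus $(b-b_0)(1-v(b+b_0))=O(1/p)$, and $b=b_0+O(1/p)$ for large $n_0$. Integrating,

$$
np\Psi(v)=-\frac{np}2\int_0^vb_0+O(nv),\qquad nv\le D.
$$

With (7), this gives

$$
J(\lambda)\asymp\frac1{\sqrt{np}}\int_0^{D/n}\exp\Big(-\frac{np}2\int_0^vb_0\Big)v^{p/2-1}dv,
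$$

whose right side does not involve $\lambda$.

**Case 2: $5\le n<n_0$ and $d\ge d_0$.** There are finitely many $n$, so constants may depend on $n$. Part (i) gives $|I-I_0|\le C$. It therefore suffices to prove

$$
g_n(x)\asymp\mathrm{const}_{n,d}\,(1-R^2)^{(np-d-1)/2},\qquad R=|x|. \tag{8}
$$

Let $(Z_1,\dots,Z_n)$ be standard Gaussian on the subspace $\sum_iZ_i=0$ of $(\mathbb R^d)^n$, and put $Y_i=|x+\sigma Z_i|^2$. For $y\in(0,\infty)^n$, let $g(x;y)$ be the density of $n^{-1}\sum_i\sqrt{y_i}\,\phi_i$, with the $\phi_i$ independent and uniform. It is jointly continuous by Lemma A.1 and Fourier inversion.

By polar coordinates, the map $(X_i)\mapsto(\bar X,(|X_i|^2))$ sends Lebesgue measure to a multiple of $g(x;y)\prod_iy_i^{d/2-1}\,dx\,dy$. Since $\sum_i|X_i-\bar X|^2=\sum_iy_i-n|x|^2$, the density of $Y$ is

$$
\mathrm{const}_{n,d}\;\sigma^{-(n-1)d}\exp\Big(-\frac{\sum_iy_i-n|x|^2}{2\sigma^2}\Big)\,g(x;y)\prod_iy_i^{d/2-1}.
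$$

This holds for almost every $x$, and then for every $x$ by continuity. Choose $\sigma^2=n(1-R^2)/((n-1)d)$. Then $g_n(x)$ equals $\mathrm{const}_{n,d}\,\sigma^{(n-1)d}$ times the density of $Y$ at $\mathbf 1=(1,\dots,1)$.

Rotate $x$ so that all its coordinates equal $R/\sqrt d$. Let $P$ be the projection of $\mathbb R^n$ onto $\mathbf 1^\perp$, let $\gamma\sim\mathcal N(0,P)$, and let $\gamma^2$ be its coordinatewise square. The vector

$$
\Big(\sigma^{-2}\sum_i(Y_i-1),\ \frac{\sqrt d}\sigma PY\Big)
$$

is a sum of $d$ independent copies of the centered vector

$$
T_R=\Big(|\gamma|^2-(n-1),\ \ 2R\gamma+\sqrt{\tfrac{n(1-R^2)}{n-1}}\,P\gamma^2\Big)\in\mathbb R\times\mathbf 1^\perp.
$$

For $R\in[0,1]$, no nonzero linear functional $(a,b)$ of $T_R$ is constant. If $R>0$, constancy forces $b=0$ through the linear term, and then $a=0$. If $R=0$, the quadratic part is $\sum_is_i\gamma_i^2$ with $s_i=a+\sqrt{n/(n-1)}\,b_i$. Its vanishing at every $e_i-e_j$ forces $s=0$, and so $(a,b)=0$.

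Diagonalize such a functional as $\sum_j(q_j\eta_j^2+l_j\eta_j)+\text{const}$, with independent standard normals $\eta_j$. By compactness, $\sum_j(q_j^2+l_j^2)\ge c|(a,b)|^2$ uniformly in $R$. The characteristic function of $T_R$ at $(a,b)$ therefore has modulus

$$
\prod_j(1+4q_j^2)^{-1/4}e^{-l_j^2/(2+8q_j^2)}\le\prod_j(1+4q_j^2+2l_j^2)^{-1/4}\le(1+c|(a,b)|^2)^{-1/4}.
$$

The third moments of $T_R$ are uniformly bounded, and its covariance is continuous and nonsingular on $[0,1]$. Apply Fourier inversion with the dominating function $(1+c|(a,b)|^2/d)^{-d/4}$, which decreases in $d$. As $d\to\infty$, the density at $0$ of $d^{-1/2}$ times the sum converges to the corresponding Gaussian value, uniformly in $R$. It is thus $\asymp1$ for $d\ge d_0$.

Undoing the scaling gives $g_n(x)\asymp\mathrm{const}_{n,d}\,\sigma^{(n-1)d-n-1}$. This is (8), because $(n-1)d-n-1=np-d-1$.

**Case 3: $5\le n<n_0$ and $d<d_0$.** Fix one of these finitely many pairs. Up to a constant, $J(\lambda)$ is the density at $0$ of a sum of $n$ copies of

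$$
Y_\lambda=\big(K(w-R),\ p\,\phi'/\sqrt{1-R^2}\big).
$$

It is continuous in $\lambda$ by dominated convergence.

It is also positive. The mean of the planar unit vectors at angles $\vartheta,2\vartheta,\dots,n\vartheta$ takes every length in $[0,1)$ as $\vartheta$ ranges over $(0,2\pi/n]$. These vectors are not collinear, so the mean map is a submersion at this configuration. Hence $g_n>0$ on the open ball.

As $\lambda\to\infty$, the density of $w$ shows that $(\lambda(1-w),\sqrt\lambda\,\phi')$ converges in law to $(|Z|^2/2,Z)$, with $Z$ standard normal in $\mathbb R^p$. By (5) and $R\to1$, we have $\lambda(1-R^2)\to p$. So $Y_\lambda$ converges in law to $((p-|Z|^2)/2,\sqrt p\,Z)$.

By dominated convergence, $J(\lambda)$ tends to a positive multiple of the density of $(\sum_i|Z_i|^2,\sum_iZ_i)$ at $(np,0)$, for independent copies $Z_i$ of $Z$. That density is finite and positive, since $\sum_i|Z_i-\bar Z|^2$ is $\chi^2_{(n-1)p}$ and independent of $\bar Z$. Thus $J$ is continuous and positive on $[0,\infty]$, which finishes the proof. $\square$

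## Appendix B: Proof of Proposition 4.2

Let $\ell(y)=\coth y-1/y$, so that $\ell(0)=0$ and $0\le\ell'\le1/3$. For $q\ge1$ define

$$
\varphi_q(y)=\frac{e^y}{1-e^{-2y/q}}-\frac q{2y}=\frac q2\int_0^1e^{sy}\,ds+\frac{e^y}2\big(1+\ell(y/q)\big),
$$

$$
K_q(x)=\varphi_q(x/n)+\varphi_q(x/m)-\varphi_q(x/N).
$$

For $s\ge0$, the Dirichlet moment formula gives

$$
\mathbb Ee^{-sW_q}=\alpha^{-snq/2}\beta^{-smq/2}\,\frac{\Gamma_n\Gamma_m}{\Gamma_N},\qquad
\Gamma_j=\frac{\Gamma\big(q(j(1+s)-1)/2\big)}{\Gamma\big(q(j-1)/2\big)}.
$$

Gauss's integral for the digamma function $\psi$ gives

$$
\log z-\psi(z-q/2)=\int_0^\infty e^{-zy}\Big(\frac{e^{qy/2}}{1-e^{-y}}-\frac1y\Big)dy.
$$

Use this with $z=qj(1+s)/2$ and $x=qjy/2$, for $j=n,m,N$. The result is

$$
-\frac d{ds}\log\mathbb Ee^{-sW_q}=\int_0^\infty e^{-(1+s)x}K_q(x)\,dx. \tag{9}
$$

The function $\varphi_q$ increases from $(q+1)/2$, and

$$
\frac{e^y}2\le\varphi_q(y)\le\frac{q+1}2e^y,\qquad \varphi_q'\le\varphi_q+\frac{e^y}6\le\frac43\varphi_q.
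$$

The upper bound on $\varphi_q$ follows from $\ell(y/q)\le\ell(y)\le1-(1-e^{-y})/y$. The last inequality is equivalent to $\sinh y\ge y$. Consequently

$$
\max\Big\{\frac{q+1}2,\ \frac{e^{x/m}}2\Big\}\le K_q(x)\le\frac{q+1}2\big(e^{x/n}+e^{x/m}-1\big)\le\frac{q+1}2e^{x/n+x/m}.
$$

By (9), $W_q$ is infinitely divisible, with no drift and Lévy density $K_q(x)e^{-x}/x$. A gamma law with shape $a$ and rate $r$ has Lévy density $ae^{-rx}/x$. Increasing a Lévy density adds an independent nonnegative variable.

The sum $K_p+K_1$ is at least $d/2+1$, at least $e^{x/m}$, and at most $(d/2+1)e^{x/n+x/m}$. These three bounds give the three inequalities of the proposition. $\square$

The same representation gives two facts needed below.

**Lemma B.1.** *(i) In law, $W_1=E+Z$, where $E$ is standard exponential and $Z\ge0$ is independent of $E$.*

*(ii) The function $H(t)=\mathbb E[e^{W_p};\,W_p\le t]$ satisfies, for $t>0$,*

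$$
\frac{H'(t)}{H(t)}\le\frac pt+\gamma,\qquad\gamma=\frac43\Big(\frac1n+\frac1m\Big).
$$

*Proof.* Part (i) follows from $K_1\ge1$.

For (ii), $K_p(x)$ dominates both $\varphi_p(x/n)$ and $\varphi_p(x/m)$, so $K_p'\le\gamma K_p$. Uniqueness of Laplace transforms turns (9) into

$$
tH'(t)=\int_0^tK_p(x)H'(t-x)\,dx.
$$

Integrating this identity gives $\int_0^tK_p(x)H(t-x)\,dx=\int_0^tsH'(s)\,ds\le tH(t)$. Integration by parts then gives

$$
tH'(t)=K_p(0)H(t)+\int_0^tK_p'(x)H(t-x)\,dx\le(p+\gamma t)H(t).\qquad\square
$$

## Appendix C: Proof of Theorem 5.1

By symmetry assume $n\ge m$. Put $\Delta=\alpha-\beta\ge0$ and $\sigma=4/(pN)$. We use $E$, $Z$, $H$ and $\gamma$ from Lemma B.1.

### C.1 Splitting and conditioning

Let $x,y$ be the angular means of the two samples, and put $\bar x=\alpha x+\beta y$ and $\delta=x-y$. In law, $\Lambda=L+W_1$ with independent summands, where

$$
L=nI(x)+mI(y)-NI(\bar x).
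$$

Condition on $\bar x$. Almost surely $\rho=|\bar x|\in(0,1)$. Since $\bar x$ is sufficient, the conditional density of $\delta$ is proportional to $g_n(x)g_m(y)$. Define

$$
u=\frac{1-|x|^2}{1-\rho^2},\qquad v=\frac{1-|y|^2}{1-\rho^2},\qquad s=\frac{|\delta|^2}{1-\rho^2},\qquad\zeta=\frac{2\bar x\cdot\delta}{1-\rho^2}.
$$

Then

$$
u=1-\beta\zeta-\beta^2s,\quad v=1+\alpha\zeta-\alpha^2s,\quad\alpha u+\beta v=1-\alpha\beta s,\quad\zeta=v-u+\Delta s. \tag{10}
$$

By Proposition 4.1(ii), the conditional law is within universal factors of $e^{-L}d\nu\big/\!\int e^{-L}d\nu$, where $d\nu\propto(uv)^{-p/2-1}d\delta$ on $\{u,v>0\}$.

The component of $\delta$ orthogonal to $\bar x$ has squared length $(1-\rho^2)(s-\kappa\zeta^2)$, where $\kappa=(1-\rho^2)/(4\rho^2)$. Using polar coordinates for this component, we may normalize $\nu$ so that its image in the $(u,v)$ plane is

$$
d\nu_\kappa=\sqrt{1+\kappa}\,(uv)^{-p/2-1}(s-\kappa\zeta^2)_+^{p/2-1}\,du\,dv.
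$$

Here $a_+^r$ means $a^r$ for $a>0$ and $0$ otherwise.

Put $\tau=-\alpha\log u-\beta\log v$. Replacing $I$ by $I_0$ in $L$ gives $L_0=pN\tau/2$. Under the probability law proportional to $e^{-L_0}d\nu_0$, the pair $(\alpha u,\beta v)$ has the Dirichlet law defining $W_p$. Hence

$$
\nu_0(L_0\le t)=a\,H(t) \tag{11}
$$

for some $a>0$ independent of $t$.

### C.2 Comparison of volumes

**Lemma C.1.** *Let $D_\kappa$ be the density of $\tau$ under $\nu_\kappa$. For all $\kappa\ge0$ and $\tau>0$,*

$$
c\,e^{-2\tau}D_0(\tau)\le D_\kappa(\tau)\le Ce^{2\tau}D_0(\tau).
$$

*Proof.* Write $u=e^{-\tau-\beta\eta}$ and $v=e^{-\tau+\alpha\eta}$, so that $du\,dv/(uv)=d\tau\,d\eta$. Fix $\tau$, and let primes denote derivatives in $\eta$. By (10),

$$
s'=u-v,\qquad s''=-\beta u-\alpha v,\qquad\zeta=\Delta s-s'.
$$

So $s$ is positive on a bounded interval and has simple zeros at its ends. On this interval put $q=\sqrt s$, $X=\zeta/q$ and $S=s/(uv)$. Differentiation gives $X'=h/q$, where

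$$
h=\frac{u+v}2+\frac{(X-\Delta q)^2}2=1-\alpha\beta s+\frac{X(X-\Delta q)}2.
$$

Thus $X$ maps the interval increasingly onto $\mathbb R$, and

$$
\frac{d\log S}{dX}=-\frac Xh,\qquad\frac{d\log(uv)}{dX}=\frac{\Delta q}h. \tag{12}
$$

Let $u_0,v_0,q_0,S_0$ be the values at $X=0$, and put $\varpi=h^{-1}\sqrt{u_0v_0/(uv)}$. Changing variables,

$$
D_\kappa(\tau)=\frac{S_0^{(p-1)/2}}{\sqrt{u_0v_0}}\,\mathcal J_\kappa,\qquad
\mathcal J_\kappa=\sqrt{1+\kappa}\int_{\mathbb R}\Big(\frac S{S_0}\Big)^{(p-1)/2}\varpi\,(1-\kappa X^2)_+^{p/2-1}\,dX.
$$

The prefactor does not depend on $\kappa$. It suffices to prove, for all $\kappa\ge0$,

$$
c\,e^{-\tau}\le\sqrt p\;\mathcal J_\kappa\le Ce^\tau. \tag{13}
$$

*Pointwise bounds.* From $v>0$ and (10) we get $\Delta q\le\alpha q\le1+|X|$. Also $\max(u,v)\ge e^{-\tau}$. The two formulas for $h$, together with (12), give

$$
\tfrac12e^{-\tau}\le h\le2(1+X^2),\qquad \exp(-e^\tau X^2)\le S/S_0\le(1+X^2)^{-1/4}. \tag{14}
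$$

Next, $uv=e^{-\tau/\beta}u^{-\Delta/\beta}$. Since $u<1/\alpha$ and $\log(1/\alpha)\le\beta/\alpha$, we have $uv\ge e^{-\tau/\beta-1}$. If $\Delta>0$, then $u_0=1-\beta^2q_0^2\ge1-\beta^2/\alpha^2$, so $-\log u_0\le\beta^2/\Delta$. Therefore $u_0v_0\le e^{-\tau/\beta+1}$, which also holds for $\Delta=0$. It follows that $\varpi\le e/h\lesssim e^\tau$.

Suppose $|X|\ge1$. If $\Delta q\le|X|/2$, then $h\ge X^2/8$ and $\varpi\lesssim X^{-2}$. Otherwise $q\ge|X|/2$. Since $q_0\le2$, in that case

$$
\varpi=h^{-1}\frac{q_0}q\sqrt{S/S_0}\lesssim e^\tau|X|^{-5/4}.
$$

Hence $\varpi\lesssim e^\tau(1+X^2)^{-5/8}$ on all of $\mathbb R$.

*Upper bound in (13).* These estimates give

$$
\mathcal J_\kappa\lesssim e^\tau\sqrt{1+\kappa}\int_{\mathbb R}(1+X^2)^{-(p+4)/8}(1-\kappa X^2)_+^{p/2-1}\,dX.
$$

If $\kappa\ge1$, discard the first factor in the integrand. The remaining beta integral is $O(1/\sqrt{\kappa p})$. If $\kappa<1$ and $p\ge2$, discard the second factor, which leaves $O(1/\sqrt p)$. If $\kappa<1$ and $p=1$, the range $\kappa X^2\le1/4$ contributes $O(1)$ and the rest contributes $O(\kappa^{5/8-1/2})$.

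*Lower bound in (13).* Restrict the integral to $|X|\le e^{-\tau}/(2\sqrt{p(1+\kappa)})$. There, (12) and (14) give $uv\asymp u_0v_0$, $h\lesssim1$ and $(S/S_0)^{(p-1)/2}\ge c$. Also $(1-\kappa X^2)^{p/2-1}\ge c$. The integrand is therefore at least $c$ on this interval, and (13) follows. $\square$

We now pass from $L_0$ to $L$. Both are Jensen gaps, so the Hessian bounds in Proposition 4.1(i) give $e^{-C/p}L_0\le L\le e^{C/p}L_0$. The gradient bound gives

$$
|L-L_0|\le C(n|x-\bar x|+m|y-\bar x|)\le Cm.
$$

For $t>0$ it follows that $\{L_0\le t_-\}\subset\{L\le t\}\subset\{L_0\le t_+\}$, where

$$
t_-=\max(e^{-C/p}t,\ t-Cm),\qquad t_+=\min(e^{C/p}t,\ t+Cm).
$$

By Lemma B.1(ii) and $\gamma m\le8/3$,

$$
H(t_+)/H(t_-)\le(t_+/t_-)^pe^{\gamma(t_+-t_-)}\le C.
$$

Since $2\tau=\sigma L_0$ and $\sigma m\le2$, Lemma C.1 and (11) yield

$$
c\,e^{-\sigma t}H(t)\le a^{-1}\nu(L\le t)\le Ce^{\sigma t}H(t). \tag{15}
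$$

### C.3 From volumes to tails

The density of $W_p+E$ is $w(r)=e^{-r}H(r)$. Likewise, the conditional density of $L+E$ is within universal factors of the probability density proportional to $e^{-r}\nu(L\le r)$. Put $\pi_t(r)=\mathrm{Prob}[r+Z>t]$, which equals $1$ for $r>t$. Then

$$
G_{n,m}(t)=\int_0^\infty w\pi_t,\qquad
\mathrm{Prob}[\Lambda>t\mid\bar x]\asymp\frac{\int_0^\infty e^{-r}\nu(L\le r)\,\pi_t(r)\,dr}{\int_0^\infty e^{-r}\nu(L\le r)\,\pi_0(r)\,dr}. \tag{16}
$$

Because $n,m\ge5$, we have $\gamma\le8/15$ and $\sigma\le2/5$. For $r\ge30p$, Lemma B.1(ii) therefore gives

$$
\frac d{dr}\log\big(e^{\sigma r}w(r)\big)\le\sigma-1+\frac1{30}+\gamma\le-\frac1{30}.
$$

Let $T=t+30p+1$. On $[T-1,\infty)$ the function $w$ decreases and $\pi_t=1$. Hence

$$
\int_T^\infty w\le\int_T^\infty e^{\sigma(r-T)}w(r)\,dr\le30\,w(T)\le30\int_0^Tw\pi_t.
$$

Splitting the integrals at $T$, we obtain

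$$
\int_0^\infty e^{\sigma r}w\pi_t\le31\,e^{\sigma T}G_{n,m}(t),\qquad
\int_0^\infty e^{-\sigma r}w\pi_t\ge\frac{e^{-\sigma T}}{31}\,G_{n,m}(t).
$$

Also $\sigma T\le\sigma t+13$. By (15), the numerator in (16) lies between $ca\,e^{-\sigma t}G_{n,m}(t)$ and $Ca\,e^{\sigma t}G_{n,m}(t)$. The case $t=0$ shows that the denominator is $\asymp a$. This proves (3) conditionally on $\bar x$, and averaging proves (3).

### C.4 The mixture

The event $\mathcal E_1$ requires all $k$ tests to pass, so $\mathrm{Prob}[\mathcal E_1]\le\mathrm{Prob}[\Lambda(\boldsymbol z_j,\boldsymbol z')>t_j]$.

For the reverse inequality for $P_j^*$, send the radial mean of every component $i\ne j$ to infinity and keep all other parameters fixed. The pooled radial variance of $\boldsymbol z_i\oplus\boldsymbol z'$ diverges, while the laws of the two separate variances do not change. The angular part of $\Lambda$ is nonnegative, so $\Lambda(\boldsymbol z_i,\boldsymbol z')\to\infty$ in probability. All tests other than the $j$th thus pass with probability tending to one. Therefore $P_j^*=\mathrm{Prob}[\Lambda(\boldsymbol z_j,\boldsymbol z')>t_j]$. $\square$
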